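\documentclass[envcountsame,a4paper,12pt]{llncs}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathfrak{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\FOprob}{\mathrm{FO}(\ind_{\mathrm c},\approx)}
\newcommand{\FOw}[1]{\mathrm{FO}(\ind)[#1]}
\newcommand{\ESOf}{\mathrm{ESOf}}
\newcommand{\SUM}{\mathrm{SUM}}
\newcommand{\ar}{\operatorname{ar}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\tp}[1]{\bar{#1}}

\title{The expressive power of probabilistic independence over rational teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Durand, Hannula, Kontinen, Meier and Virtema related probabilistic independence logic to $\ESOf$, an existential second-order logic over rational distributions. We strengthen their theorem, working with finite relational structures of size at least two. First, every $\ESOf$ sentence translates to a $\forall^*\exists^*$ formula with a single unconditional independence atom. This holds with weights from a subfield of $\R$ if and only if the subfield omits a real algebraic number. Second, using the recent Diophantine definition of $\Z$ in $\Q$, we show that over rational weights these formulae define exactly the recursively enumerable properties. Third, again over $\Q$ and using that definition, we determine how wide the atoms must be when their number is unrestricted. Atoms with $m$ variables on each side suffice for all $\ESOf$ properties of $k$-variable teams over a vocabulary of maximal arity $r$ if and only if $k\le m$ and $r\le 4m$.
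\end{abstract}

\section{Introduction}

Logics of dependence and independence evaluate a formula on a set of assignments, called a team \cite{V07,GV13}. In the probabilistic version of this semantics the team carries a distribution, and atoms can state statistical facts about it. Durand, Hannula, Kontinen, Meier and Virtema \cite{DHKMV} studied the logic $\FOprob$, which has conditional independence atoms $\tp y\ind_{\tp x}\tp z$ and marginal identity atoms $\tp x\approx\tp y$, on teams with rational weights. Their main theorem consists of translations in both directions between $\FOprob$ and $\ESOf$, a two-sorted existential second-order logic that quantifies over rational distributions.

In this paper we determine which properties these logics define, and how much of $\FOprob$ is needed to define them. Structures are finite and relational, and have at least two elements. We prove three results.
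\begin{enumerate}
\item Over $\Q$, every $\ESOf$ sentence is equivalent to a formula
\begin{equation}\label{eq:nf}
\forall\tp z\,\exists\tp y\,(\tp u\ind\tp v\wedge\theta),
\end{equation}
where $\theta$ is quantifier-free and first-order. Over a subfield $K$ of $\R$ the same is true if and only if $K$ omits a real algebraic number. For formulae of $\FOprob$ the normal form holds over every $K$ (Theorem~\ref{thm:single}).
\item Over $\Q$, the formulae \eqref{eq:nf}, and hence both logics, define exactly the recursively enumerable properties (Theorem~\ref{thm:re}).
\item Over $\Q$, all $\ESOf$ properties of teams with $k$ variables over a vocabulary $\tau$ are definable by formulae whose atoms $\tp u\ind\tp v$ satisfy $|\tp u|,|\tp v|\le m$ if and only if $k\le m$ and all relations in $\tau$ have arity at most $4m$ (Theorem~\ref{thm:width}). Here the number of atoms is not restricted.
\end{enumerate}
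The first result is elementary. The second and third use the theorem of Bhargava and Burungale \cite{BB26}, at present a preprint, that $\Z$ is Diophantine in $\Q$. This dependence cannot be removed from the second result, which in turn implies their theorem.

\begin{example}
The condition that every value of $x$ has positive probability is expressed in $\ESOf$ by a numerical disequality. It is not topologically closed, so no formula of $\FOprob$ expresses it over $\R$. Over $\Q$ it is expressible. The reason is that a number $t\in[0,1]$ is positive exactly when $(2u^2-1)^2\le t$ for some rational $u\in[0,1]$.
\end{example}

\begin{example}
Allow only atoms $x\ind y$ between single variables, and use rational weights. By the third result, every recursively enumerable class of graphs is then defined by a sentence. The same is true for structures with relations of arity four, but it fails for arity five.
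\end{example}

\emph{Previous work on the expressivity of probabilistic independence:}
The translation from $\ESOf$ in \cite[Section~5]{DHKMV} uses a number of atoms, and a number of variables in each atom, that grow with the sentence. Its induction has no case for numerical disequalities $i\ne j$; our proof supplies one. The later work that we know of uses real weights. There, Hannula et al.\ \cite{Facets} showed that marginal identity and conditional independence are definable from unconditional independence. Hannula, Kontinen, Van den Bussche and Virtema \cite{LICS} identified the logic with a negation-restricted fragment of existential second-order logic over $[0,1]$ and proved that it defines only closed sets. Marginal identity was related to linear programming in \cite{HV22}, and Boolean negation was added in \cite{Neg}. We are not aware of an earlier single-atom normal form, or of an earlier bound on the width of atoms, in probabilistic team semantics.

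For ordinary teams, prenex forms with several atoms appear in \cite{H15}, and arity hierarchies are studied in \cite{DK12,GHK13}. The use of Matiyasevich's theorem to reach recursively enumerable classes with a two-sorted logic goes back to Gr\"adel and Gurevich \cite{GG98}, whose weights are natural numbers. The Diophantine definition of $\Z$ in $\Q$ followed the negative solution of Hilbert's tenth problem over $\Q$ announced in \cite{OAI}; see also \cite{Sun26}. Further borrowed ideas are credited where they are used.

\section{Logics over distributions}

Throughout, $\tau$ is a finite relational vocabulary and $\ar(\tau)$ is its maximal arity, or $0$ if $\tau$ is empty. The domain of a structure $\A$ is $A$, and $n:=|A|\ge2$. We fix a subfield $K$ of $\R$ and put $I:=K\cap[0,1]$. All weights lie in $K$. The setting of \cite{DHKMV} is $K=\Q$.

\subsection{Probabilistic team semantics}

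A \emph{weighted team} $\X$ gives a nonnegative weight to each assignment from a fixed finite set of variables to $A$. For a quantifier-free first-order formula $\chi$, let $|\X_\chi|$ be the total weight of the assignments that satisfy $\chi$. If all weights sum to $1$, then $\X$ is a \emph{probabilistic team}. We then view variables as random variables and write $\Pr[\chi]$ for $|\X_\chi|$.

\begin{definition}
Formulae of $\FOprob$ are built from first-order literals and the atoms $\tp y\ind_{\tp x}\tp z$ and $\tp x\approx\tp y$ by $\wedge,\vee,\exists,\forall$. A weighted team $\X$ of $\A$ satisfies
\begin{itemize}
\item a literal, if all assignments of positive weight do;
\item $\tp x\approx\tp y$, if $|\X_{\tp x=\tp a}|=|\X_{\tp y=\tp a}|$ for all $\tp a$;
\item $\tp y\ind_{\tp x}\tp z$, if $|\X_{\tp x\tp y=\tp a\tp b}|\cdot|\X_{\tp x\tp z=\tp a\tp c}|=|\X_{\tp x\tp y\tp z=\tp a\tp b\tp c}|\cdot|\X_{\tp x=\tp a}|$ for all $\tp a,\tp b,\tp c$;
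\item $\psi_1\wedge\psi_2$, if it satisfies both conjuncts;
\item $\psi_1\vee\psi_2$, if $\X=\Y_1+\Y_2$ for some $\Y_1,\Y_2$ satisfying $\psi_1,\psi_2$ respectively;
\item $\exists y\,\psi$, if $\X[F/y]$ satisfies $\psi$ for some $F$ that maps assignments to distributions on $A$, where $\X[F/y]$ moves the weight $\X(s)F(s)(a)$ from $s$ to $s(a/y)$;
\item $\forall y\,\psi$, if $\X[A/y]$ satisfies $\psi$, where $\X[A/y]$ is $\X[F/y]$ with every $F(s)$ uniform.
\end{itemize}
\end{definition}

The zero team satisfies every formula, and satisfaction is invariant under positive scaling. On probabilistic teams this is therefore the semantics of \cite{DHKMV}; see \cite[Proposition~8]{Facets}. Satisfaction depends only on the marginal of the free variables \cite{DHKMV}, and we rename bound variables freely. A block $\exists\tp y$ can give $\tp y$ any conditional distribution over the current assignment.

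We write $\tp y\ind\tp z$ when $\tp x$ is empty. This atom forces a variable that occurs on both sides to be constant. A first-order formula holds in a team iff it holds for each assignment of positive weight, so we use $\neg,\to,\leftrightarrow$ in such formulae as abbreviations. For quantifier-free first-order $\chi$, the formula $\chi\hookrightarrow\psi:=\neg\chi\vee(\chi\wedge\psi)$ says that the part of the team satisfying $\chi$ satisfies $\psi$.

The \emph{width} of $\tp y\ind_{\tp x}\tp z$ is $\max(|\tp x\tp y|,|\tp x\tp z|)$, and the width of $\tp x\approx\tp y$ is $|\tp x|$. The fragment $\FOw m$ allows, besides literals, only atoms $\tp y\ind\tp z$ of width at most $m$.

\subsection{Existential second-order logic}

The numerical terms of $\ESOf$ are $f(\tp x)$, $i\times j$ and $\SUM_y\,i$, where $y$ ranges over $A$. Sums over tuples are iterated sums. Formulae are built from first-order literals and the atoms $i=j$ and $i\ne j$ by $\wedge,\vee,\exists y,\forall y$ and $\exists f$, where $f$ ranges over the distributions $A^{\ar(f)}\to I$. Let $\ESOf^+$ be the fragment without atoms $i\ne j$.

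A \emph{property of type $(\tau,k)$} is an isomorphism-closed class of pairs $(\A,\X)$, where $\A$ is a $\tau$-structure and $\X$ is a probabilistic team over $\tp x=x_1\dots x_k$. For $k=0$ it is a class of structures. A formula $\phi(\tp x)$ of $\FOprob$ defines such a property. So does an $\ESOf$ sentence $\phi(p)$, if the $k$-ary symbol $p$ is interpreted as the distribution of $\tp x$.

\begin{proposition}[{\cite[Section~4]{DHKMV}}]\label{prop:easy}
Every property definable in $\FOprob$ is definable in $\ESOf^+$.
\end{proposition}

The cited translation is stated for $\Q$ and $\ESOf$. It writes out the semantic clauses and introduces no numerical disequality, and its proof is the same over every $K$.

\section{Translation from $\ESOf$ to systems of constraints}

Our translations pass through the following intermediate language.

\begin{definition}
A \emph{system of arity $m\ge1$} has unknowns $f_1,\dots,f_s$, which range over functions $A^m\to I$, and finitely many constraints of the forms
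\begin{align}
f_i(\tp a)&=\Pr[\chi(\tp a,\tp x)],\tag{P}\\
f_i(\tp a)&=\sum_{j=1}^s\ \sum_{\tp b\in A^m:\ \A\models\chi_j(\tp a,\tp b)}f_j(\tp b),\tag{L}\\
f_i(\tp a)&=f_j(\tp a)\,f_l(\tp a).\tag{M}
\end{align}
Here $\chi$ and the $\chi_j$ are quantifier-free first-order $\tau$-formulae, and each constraint is required for all $\tp a\in A^m$. The system defines the class of pairs $(\A,\X)$ for which it has a solution.
\end{definition}

Constraints (P) give the constants $0$ and $1$. Constraints (L) can copy an unknown, rearrange its arguments, or add distinct unknowns. They can also force $f$ to depend only on its first $r$ arguments: take a fresh unknown $g$ and require that $f(\tp a)$ is the sum of $g(\tp b)$ over those $\tp b$ that agree with $\tp a$ on these arguments. With $r=0$ this makes $f$ constant. A constant unknown $\nu$ with $\sum_{a}\nu(a,\dots,a)=1$ equals $1/n$. By (M) and (L) we can then form the average of an unknown over one argument.

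A set $S\subseteq K^d$ is \emph{Diophantine} if $S=\{\tp t\mid\exists\tp u\in K^e\ P(\tp t,\tp u)=0\}$ for a polynomial $P$ with integer coefficients. A set $S\subseteq I^d$ is \emph{bounded Diophantine} if it has such a description with $\tp t\in I^d$ and $\tp u\in I^e$. Bounded Diophantine sets are closed under projection, intersection (add squares) and union (multiply). They include the subsets of $I^d$ given by an inequality $P\ge0$, since this is equivalent to $\exists u\in I\ P=Mu$ for a large integer $M$.

\begin{lemma}\label{lem:pointwise}
Let $S\subseteq I^d$ be bounded Diophantine. In a system of any arity, the condition that $(f_1(\tp a),\dots,f_d(\tp a))\in S$ for all $\tp a$ can be expressed with additional unknowns.
\end{lemma}
\begin{proof}
Add an unknown for each witness variable. Write the defining equation as $P_1=P_2$, where each side is a sum of at most $M$ monomials with coefficient $1$, repetitions allowed. The constant $1/M$ is an unknown whose $M$ copies sum to $1$. By (M), each occurrence of a monomial, divided by $M$, gets its own unknown. Two constraints (L) state that one further unknown equals both $P_1/M$ and $P_2/M$. All these values lie in $I$.\qed
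\end{proof}

The next lemma is the reason why disequalities can be translated over $\Q$. Its use of an irrational number to exclude zero resembles the use of Pell's equation in relating rational and homogeneous Diophantine equations \cite{Mat93}.

\begin{lemma}\label{lem:bounded}
Suppose that $K$ omits a real algebraic number. Then every Diophantine subset of $I^d$ is bounded Diophantine. The same holds for every set $\{\tp t\in I^d\mid P(\tp t)\neq0\}$, where $P$ has integer coefficients.
\end{lemma}
\begin{proof}
Let $\xi\notin K$ be real algebraic. Take an interval with rational endpoints in which $\xi$ is the only zero of its minimal polynomial, and map it affinely onto $[0,1]$. This gives $Q\in\Z[u]$ with a zero in $[0,1]$ but none in $I$. Since $I$ is dense in $[0,1]$, every $t\in I$ satisfies
\[
t>0\iff\exists u\in I\ \ Q(u)^2\le t .
\]
So positivity is bounded Diophantine. Every element of $K$ has the form $(u-u')/v$ with $u,u',v\in I$ and $v>0$. Substitute such a fraction for each unbounded witness and clear denominators. This proves the first claim. The second follows because $P\ne0$ is equivalent to $\exists w\in K\ wP=1$.\qed
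\end{proof}

The treatment of function quantifiers and subterms below adapts the normal form lemma of \cite[Section~5]{DHKMV}.

\begin{lemma}\label{lem:tosystem}
Every $\ESOf^+$ sentence $\phi(p)$ is equivalent to a system. If $K$ omits a real algebraic number, this holds for every $\ESOf$ sentence.
\end{lemma}
\begin{proof}
Assume that no variable is bound twice. For each quantifier $\exists f$, let $\tp y$ list the first-order variables quantified above it. Delete $\exists f$ and replace each term $f(\tp t)$ by $F(\tp y,\tp t)$ for a new symbol $F$. Call the result $\phi'$. Negation occurs only in atoms, and the witnesses for different values of $\tp y$ can be chosen separately. Hence $\phi$ holds iff $\phi'$ holds for some $I$-valued functions $F$ with $\sum_{\tp b}F(\tp a,\tp b)=1$ for all $\tp a$.

Choose $m\ge1$ at least as large as $k$, the arities of the symbols $F$, and the number of variables of $\phi'$. We read $\tp a\in A^m$ as an assignment. Each $F$ is represented by an unknown that ignores its surplus arguments, and its normalisation is a constraint (L). Write $\avg_y$ for the average over the argument that corresponds to $y$.

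Let $d(i)$ be the number of occurrences of $\SUM$ in the term $i$. For each subterm $i$ we introduce an unknown $f_i$ and force $f_i(\tp a)$ to be $n^{-d(i)}$ times the value of $i$ under $\tp a$. This number lies in $I$. Terms $p(\tp t)$ are handled by (P) and terms $F(\tp y,\tp t)$ by (L). For compound terms we require $f_{i\times j}=f_if_j$ and $f_{\SUM_y i}=\avg_yf_i$. Then $i=j$ holds under $\tp a$ iff
\[
\Delta_{ij}:=\nu^{d(j)}f_i-\nu^{d(i)}f_j
\]
vanishes at $\tp a$.

For each subformula $\psi$ of $\phi'$ take an unknown $t_\psi$ with $t_\psi^2=t_\psi$. If $\psi$ is a first-order literal, let $t_\psi$ be its truth value, using (P). In the other cases require, pointwise:
\[
\begin{array}{ll@{\qquad}ll}
\psi\text{ is }i=j: & t_\psi=0\text{ or }\Delta_{ij}=0; &
\psi\text{ is }i\ne j: & t_\psi=0\text{ or }\Delta_{ij}\ne0;\\
\psi\text{ is }\psi_1\wedge\psi_2: & t_\psi\le t_{\psi_1}t_{\psi_2}; &
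\psi\text{ is }\psi_1\vee\psi_2: & t_\psi\le t_{\psi_1}+t_{\psi_2};\\
\psi\text{ is }\forall y\,\psi_1: & t_\psi\le\avg_yt_{\psi_1}; &
\psi\text{ is }\exists y\,\psi_1: & \nu t_\psi\le\avg_yt_{\psi_1}.
\end{array}
\]
Finally require $t_{\phi'}=1$. These conditions are expressible by Lemma~\ref{lem:pointwise}, and Lemma~\ref{lem:bounded} is needed only for $i\ne j$. In any solution, $t_\psi(\tp a)=1$ implies that $\psi$ holds under $\tp a$, by induction on $\psi$. Conversely, if $\phi'$ holds, the actual truth values give a solution.\qed
\end{proof}

\section{Translation from systems to a single independence atom}

The formula constructed here works like a protocol with two provers. One side of the atom receives a randomly chosen test and answers with one bit. The other side holds a distribution that encodes all unknowns. Independence prevents this distribution from depending on the test. An equation is checked by making an event coincide with another event whose probability is known.

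\begin{lemma}\label{lem:atom}
Every system of arity $m$ is equivalent to a formula of the form \eqref{eq:nf}, and also to a formula of $\FOw m$.
\end{lemma}
\begin{proof}
After adding unknowns, we may assume that a constraint (P) forces $f_1=1$, and that the indices $1,i,j,l$ are distinct in every constraint (M). We use one \emph{test} for each unknown and one for each constraint. We also use \emph{labels} $i^+,i^-$ for $1\le i\le s$, and a spare label $*$. Choose $\kappa$ so that $2^\kappa$ is at least the number of tests and at least $2s+1$. Encode the tests, and separately the labels, by distinct words of length $\kappa$ in two variables $c_0,c_1$. Define
\[
\Phi:=\forall\tp r\,\tp z\,\tp w\ \exists c_0c_1\,\tp t\,\alpha\,\tp\beta\,\tp v\ \bigl(c_0c_1\tp t\alpha\tp z\ \ind\ c_0c_1\tp\beta\tp v\ \wedge\ \theta\bigr),
\]
where $|\tp r|=|\tp t|=|\tp\beta|=\kappa$, $|\tp z|=|\tp v|=m$ and $|\tp w|=m+\kappa$. The formula $\theta$ states that
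\begin{itemize}
\item $c_0\ne c_1$, and each variable in $\tp t\alpha\tp\beta$ equals $c_0$ or $c_1$;
\item $t_i=c_1\leftrightarrow r_i=c_1$ for $1\le i\le\kappa$;
\item $\tp t=T\to\theta_T$ for every test $T$.
\end{itemize}
Write $W_b$ for $\tp w=(c_b,\dots,c_b)$, and $[\lambda]$ for $\tp\beta=\lambda\wedge\tp v=\tp z$. The formulae $\theta_T$ are:
\[
\begin{array}{l@{\qquad}l}
\text{unknown }f_i: & ([i^+]\vee[i^-])\leftrightarrow W_0;\\[2pt]
\text{constraint (P)}: & [i^+]\leftrightarrow(W_0\wedge\chi(\tp z,\tp x));\\[2pt]
\text{constraint (L)}: & \bigl([i^-]\vee\bigvee_j(\tp\beta=j^+\wedge\chi_j(\tp z,\tp v))\bigr)\leftrightarrow W_0;\\[2pt]
\text{constraint (M)}: & \bigl(([j^-]\vee(\alpha=c_1\wedge[1^+]))\leftrightarrow W_0\bigr)\wedge{}\\
& \bigl(([i^-]\vee(\alpha=c_1\wedge[l^+]))\leftrightarrow W_1\bigr).
\end{array}
\]
Put $\varepsilon:=n^{-(m+\kappa)}$. If $c_0,c_1$ are distinct constants, then $W_0$ and $W_1$ are disjoint events of probability $\varepsilon$.

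Assume that $\X$ satisfies $\Phi$, and consider a witnessing extension of $\X$. The atom makes $c_0$ and $c_1$ constant, so $\tp t$ is a function of $\tp r$. Let $\mu$ be the distribution of $(\tp\beta,\tp v)$, and put $f_i(\tp a):=\mu(i^+,\tp a)/\varepsilon$. Fix a test $T$ and a tuple $\tp a$, and condition on the event $\tp t=T\wedge\tp z=\tp a$, which has positive probability. The distribution of $(\tp x,\tp w)$ does not change, since these variables are independent of $(\tp r,\tp z)$. By the atom, $(\tp\beta,\tp v)$ still has distribution $\mu$ and is independent of $\alpha$.

Now compare the probabilities of the two sides of each biconditional in $\theta_T$. Disjuncts with different labels exclude each other. The test for $f_i$ gives $\mu(i^+,\tp a)+\mu(i^-,\tp a)=\varepsilon$. Thus $f_i(\tp a)\in I$, and
\begin{equation}\label{eq:mu}
\mu(i^+,\tp a)=\varepsilon f_i(\tp a),\qquad\mu(i^-,\tp a)=\varepsilon(1-f_i(\tp a)).
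\end{equation}
After division by $\varepsilon$, a test (P) gives $f_i(\tp a)=\Pr[\chi(\tp a,\tp x)]$, and a test (L) gives
\[
1-f_i(\tp a)+\sum_j\sum_{\tp b:\,\chi_j(\tp a,\tp b)}f_j(\tp b)=1 .
\]
For a test (M), let $\pi$ be the conditional probability of $\alpha=c_1$. We obtain
\[
1-f_j(\tp a)+\pi f_1(\tp a)=1,\qquad 1-f_i(\tp a)+\pi f_l(\tp a)=1 .
\]
As $f_1=1$, we have $\pi=f_j(\tp a)$ and $f_i(\tp a)=f_j(\tp a)f_l(\tp a)$. So the $f_i$ solve the system.

Assume conversely that a solution is given. Fix distinct values for $c_0,c_1$, and let $\tp t$ be determined by $\tp r$ as $\theta$ prescribes. Define $\mu$ by \eqref{eq:mu}. This uses total weight $sn^m\varepsilon=s/n^\kappa\le1$, and the rest is placed on $(*,c_0\dots c_0)$. For a word $T$ and a tuple $\tp a$, let $\mu_{T,\tp a}$ be the following distribution of $(\alpha,\tp\beta,\tp v)$. The pair $(\tp\beta,\tp v)$ has distribution $\mu$. Independently, $\alpha=c_1$ with probability $f_j(\tp a)$ if $T$ is the test of a constraint $f_i=f_jf_l$, and $\alpha=c_0$ in all other cases.

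For $\tp z=\tp a$, the left sides of the biconditionals in $\theta_T$, together with the complement of their union, partition the values of $(\alpha,\tp\beta,\tp v)$ into two or three cells. In a test (M) the two left sides are disjoint because the four labels are distinct. The right sides partition the values of $(\tp x,\tp w)$ in the same way. If $T$ is not a test, use partitions with one cell. By the calculations above, corresponding cells have equal probabilities.

Given values of $\tp x,\tp r,\tp z,\tp w$ with positive weight, choose $(\alpha,\tp\beta,\tp v)$ according to $\mu_{\tp t,\tp z}$, conditioned on the cell that corresponds to the cell of $(\tp x,\tp w)$. All weights lie in $K$, and $\theta$ holds. Conditioned on $\tp t=T$ and $\tp z=\tp a$ alone, $(\alpha,\tp\beta,\tp v)$ has distribution $\mu_{T,\tp a}$. Hence $(\tp\beta,\tp v)$ is independent of $(\tp t,\alpha,\tp z)$, and $\X$ satisfies $\Phi$.

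It remains to reduce the width. The atom of $\Phi$ is equivalent to
\[
c_0\ind c_0\ \wedge\ c_1\ind c_1\ \wedge\ \tp t\alpha\tp z\ind\tp\beta\tp v .
\]
If a variable $d$ takes only the two constant values $c_0,c_1$, the chain rule shows that $d\tp u\ind\tp u'$ is equivalent to
\[
d\ind\tp u'\ \wedge\ (d=c_0\hookrightarrow\tp u\ind\tp u')\ \wedge\ (d=c_1\hookrightarrow\tp u\ind\tp u').
\]
(Similar reductions for propositional atoms appear in \cite{HHV25}.) Apply this rule, or its mirror image, as long as some side of an atom is longer than $m$. Such a side always begins with a variable from $\tp t\alpha\tp\beta$, and each step yields shorter atoms. The process ends with a formula of $\FOw m$.\qed
\end{proof}

\begin{theorem}\label{thm:single}
Let $K$ be a subfield of $\R$.
\begin{enumerate}
\item[(i)] The logics $\FOprob$ and $\ESOf^+$, systems, and formulae of the form \eqref{eq:nf} all define the same properties.
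\item[(ii)] They define all $\ESOf$ properties if and only if $K$ omits a real algebraic number. In particular, they do so for $K=\Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:easy} and Lemmas~\ref{lem:tosystem} and~\ref{lem:atom} give (i) and the ``if'' part of (ii).

For the converse we use the compactness argument of \cite{LICS}. Suppose that $K$ contains all real algebraic numbers, and that some system is equivalent to $\forall z\ p(z)\ne p(z)\times p(z)$. Fix a two-element structure and consider the teams with weights $t$ and $1-t$. The system becomes a finite set of polynomial equations with integer coefficients, in $t$ and finitely many variables from $I$. It is solvable for $t=1/2,1/3,\dots$. By compactness it has a solution in $[0,1]$ for $t=0$. The real algebraic numbers form a real closed field, so it has such a solution in $I$. But the sentence is false for $t=0$.\qed
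\end{proof}

\section{Expressivity over rational teams}

From now on $K=\Q$. A pair $(\A,\X)$ then has a finite code, so a property may be decidable or recursively enumerable (r.e.). We use the following result.

\begin{theorem}[{Bhargava and Burungale \cite[Theorem~A and Corollary~1.2(1)]{BB26}}]\label{thm:BB}
The set $\Z$ is Diophantine in $\Q$. Consequently, a subset of $\Q^d$ is Diophantine if and only if it is r.e.
\end{theorem}

Together with Lemmas~\ref{lem:pointwise} and~\ref{lem:bounded}, this lets a system impose any r.e.\ condition on the values of its unknowns at a point. We extend this to conditions on whole functions without raising the arity.

Fix quantifier-free first-order formulae $\chi_1(\tp z,\tp x),\dots,\chi_d(\tp z,\tp x)$ with $|\tp z|=m$. The \emph{profile} of $(\A,\X)$ is the tuple $(A;p_1,\dots,p_d)$, where $p_i(\tp a)=\Pr[\chi_i(\tp a,\tp x)]$. A \emph{profile condition of arity $m$} states that the profile belongs to a given r.e.\ class $\mathcal D$ that is closed under bijective renaming of the domain. Such a condition can refer to $n$, to probabilities of quantifier-free events, and to distributions of tuples of at most $m$ variables.

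\begin{lemma}\label{lem:profile}
Every profile condition of arity $m$ is equivalent to a system of arity $m$, and hence to a formula of $\FOw m$.
\end{lemma}
\begin{proof}
Let $[n]=\{1,\dots,n\}$. Fix a computable injective coding of finite objects by numbers in $I$. We use unknowns $p_1,\dots,p_d$ given by (P), the constant $\nu=1/n$, a constant unknown $g$, and unknowns $h,h',h'',u,u'$ with
\[
h'(\tp a)=h(a_2,\dots,a_m,a_1),\qquad h''(\tp a)=h(a_1,\dots,a_1),\qquad u'(\tp a)=\sum_{a\in A}u(a,\dots,a).
\]
At every point we require that there are an integer $n$, a profile $([n];q_1,\dots,q_d)\in\mathcal D$ and a tuple $\tp b\in[n]^m$ such that
\begin{itemize}
\item $\nu=1/n$, and $g$ is the code of this profile;
\item $h$, $h'$, $h''$ are the codes of $\tp b$, $(b_2,\dots,b_m,b_1)$ and $(b_1,\dots,b_1)$;
\item $u=2^{-b_1}$, $u'=1-2^{-n}$, and $p_i=q_i(\tp b)$ for all $i$.
\end{itemize}
This is an r.e.\ condition on the values of the unknowns, so it is expressible.

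If the profile of $(\A,\X)$ lies in $\mathcal D$, any bijection $A\to[n]$ yields a solution. Conversely, take a solution. Since $g$ is constant, the same member of $\mathcal D$ is used at all points. Let $H(\tp a)$ be the tuple coded by $h(\tp a)$, and let $o(a)$ be the first entry of $H(a,\dots,a)$. The condition on $h''$ shows that the first entry of $H(\tp a)$ is $o(a_1)$. The condition on $h'$ shows that $H$ commutes with cyclic shifts. Therefore $H(\tp a)=(o(a_1),\dots,o(a_m))$.

The conditions on $u$ and $u'$ give $\sum_{a\in A}2^{-o(a)}=1-2^{-n}$. The right side has $n$ ones in binary. If two terms on the left were equal, we could merge them into one and obtain a sum of $n-1$ powers of two, which has at most $n-1$ ones. So $o\colon A\to[n]$ is a bijection. It maps each $p_i$ to $q_i$, and thus the profile of $(\A,\X)$ lies in $\mathcal D$.\qed
\end{proof}

\begin{theorem}\label{thm:re}
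Over $\Q$, the following are equivalent for a property $\mathcal C$ of type $(\tau,k)$.
\begin{enumerate}
\item[(i)] $\mathcal C$ is recursively enumerable.
\item[(ii)] $\mathcal C$ is definable in $\ESOf$.
\item[(iii)] $\mathcal C$ is definable in $\FOprob$.
\item[(iv)] $\mathcal C$ is definable by a formula of the form \eqref{eq:nf}.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:single}, each of (ii)--(iv) is equivalent to definability by a system. A system defines an r.e.\ property, since we can search for a rational solution.

Conversely, let $\mathcal C$ be r.e.\ and put $m=\max(k,\ar(\tau),1)$. Take the formulae $\tp x=z_1\dots z_k$ and $R(z_1,\dots,z_{\ar(R)})$ for $R\in\tau$. The resulting profile is computable from $(\A,\X)$ and determines it. So membership in $\mathcal C$ is a profile condition, and Lemma~\ref{lem:profile} applies.\qed
\end{proof}

Theorem~\ref{thm:re} also implies Theorem~\ref{thm:BB}. Apply it to the one-variable teams whose least weight is $1/j$ for some integer $j\ge2$, and evaluate the defining system on a two-element structure. The order of $\Q$ is Diophantine by the four-square theorem, so $\{1/j\mid j\ge2\}$ is Diophantine. Taking reciprocals and then differences gives $\Z$.

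\section{The width of independence atoms}

We now determine the least width that suffices for properties of type $(\tau,k)$. The proof of Theorem~\ref{thm:re} gives width $\max(k,\ar(\tau),1)$. The dependence on $k$ turns out to be optimal, whereas the dependence on $\tau$ can be improved by a factor of exactly four.

\subsection{Upper bound}

In this subsection $N:=n^{2m}$, and $c_0,c_1$ are variables with distinct constant values in the team at hand. By Lemma~\ref{lem:profile} we may use profile conditions of arity $m$ as formulae of $\FOw m$.

The first step compares distributions of $2m$-tuples. The idea of reducing marginal identity to uniformity comes from \cite[Section~3]{Facets}.

\begin{lemma}\label{lem:eq}
Let $\chi,\chi'$ be quantifier-free first-order formulae and let $|\tp s|=|\tp t|=2m$. There is a formula $\mathrm{Eq}(\chi,\tp s;\chi',\tp t)$ of $\FOw m$ that holds iff
\[
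\Pr[\chi\wedge\tp s=\tp a]=\Pr[\chi'\wedge\tp t=\tp a]\quad\text{for all }\tp a\in A^{2m}.
\]
\end{lemma}
\begin{proof}
Let $\tp u=\tp u_1\tp u_2$ with $|\tp u_1|=|\tp u_2|=m$, and put
\[
\zeta:=(w=c_0\wedge\chi\wedge\tp u=\tp s)\vee(w=c_1\wedge\neg(\chi'\wedge\tp u=\tp t)).
\]
The formula is $\forall\tp u\,\forall w\,((\zeta\hookrightarrow\tp u_1\ind\tp u_2)\wedge U)$. Here $U$ is the profile condition that $\Pr[\zeta\wedge\tp u_i=\tp b]=n^{-m-1}$ for $i=1,2$ and all $\tp b\in A^m$. The two conjuncts together hold iff $\Pr[\zeta\wedge\tp u=\tp a]=1/(nN)$ for all $\tp a\in A^{2m}$. Since $\tp u$ and $w$ are universally quantified,
\[
\Pr[\zeta\wedge\tp u=\tp a]=\frac1{nN}\bigl(\Pr[\chi\wedge\tp s=\tp a]+1-\Pr[\chi'\wedge\tp t=\tp a]\bigr).
\]
The claim follows.\qed
\end{proof}

The second step compresses a relation of arity $4m$ into a single probability. Suppose that the numbers $\Pr[y=a]$, for $a\in A$, are pairwise distinct. They order $A$, and we let $o(a)\in\{0,\dots,n-1\}$ be the position of $a$. For a tuple of length $l$, let $\rho(\tp a):=\sum_io(a_i)n^{l-i}$ be its lexicographic position. Through $\rho$, a relation $R\subseteq A^{2m}\times A^{2m}$ becomes a set of pairs $(i,j)$ with $0\le i,j<N$. Define
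\[
q:=1+\frac1N,\qquad Z:=\sum_{i<N}q^{Ni},\qquad\code(R):=\frac1{N^2Z}\sum_{(i,j)\in R}q^{Ni+N-1-j}.
\]
Different pairs give different exponents. A nonzero polynomial with coefficients in $\{-1,0,1\}$ has no rational roots other than $0$ and $\pm1$. Hence, for a fixed order, $\code(R)$ determines $R$.

\begin{lemma}\label{lem:read}
Let $R$ be a relation symbol of arity $4m$. There is a formula $\mathrm{Read}_R(c_0,c_1,y,e)$ of $\FOw m$ that holds iff the numbers $\Pr[y=a]$ are pairwise distinct and $\Pr[e=c_1]=\code(R^\A)$. Moreover, $\code(R^\A)\in I$.
\end{lemma}
\begin{proof}
Let $|\tp v_1|=|\tp v_2|=m$ and $|\tp z|=|\tp z'|=|\tp\ell|=2m$. Put
\begin{align*}
\tp z\prec\tp z'&:=\bigvee_i\Bigl(\bigwedge_{j<i}z_j=z'_j\ \wedge\ z_i\ne z'_i\ \wedge\ \ell_i=z_i\Bigr),\\
\eta&:=(\tp z=\tp z'\wedge R(\tp v_1\tp v_2,\tp z))\vee(\tp z\prec\tp z'\wedge\gamma=c_1).
\end{align*}
The formula $\mathrm{Read}_R$ is
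\[
\exists\tp v_1\tp v_2\,\forall\tp z\,\exists\gamma\,\forall\tp z'\,\exists\tp\ell\ \Bigl(\tp v_1\ind\tp v_2\wedge\bigwedge_i(\ell_i=z_i\vee\ell_i=z_i')\wedge M\wedge\mathrm{Eq}(\gamma=c_1,\tp z;\eta,\tp z')\Bigr).
\]
The profile condition $M$ says that the numbers $\Pr[y=a]$ are pairwise distinct, and that
\begin{enumerate}
\item[(a)] $\Pr[\tp v_1=\tp a]$ is proportional to $q^{Nn^m\rho(\tp a)}$, and $\Pr[\tp v_2=\tp a]$ is proportional to $q^{N\rho(\tp a)}$;
\item[(b)] $\Pr[\ell_i=a]=(2(n-o(a))-1)/n^2$ for all $i$ and $a$;
\item[(c)] $\Pr[e=c_1]=\Pr[\gamma=c_1]$.
\end{enumerate}

Suppose that the formula holds. The distribution in (b) is that of the smaller of the two independent uniform elements $z_i,z_i'$. Thus $o(\ell_i)$ and $\min(o(z_i),o(z_i'))$ have the same expectation. The former is never smaller than the latter, so they are equal on every assignment of positive weight. Consequently $\tp z\prec\tp z'$ means $\rho(\tp z)<\rho(\tp z')$.

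By (a) and the independence atom, $\Pr[\rho(\tp v_1\tp v_2)=i]=q^{Ni}/Z$. Since $\tp z$ is independent of $\tp v_1\tp v_2$, we have
\[
H_j:=\Pr[R(\tp v_1\tp v_2,\tp z)\mid\rho(\tp z)=j]=\frac1Z\sum_{i:\,(i,j)\in R^\A}q^{Ni}.
\]
Let $G_j:=\Pr[\gamma=c_1\mid\rho(\tp z)=j]$. The tuple $\tp z'$ is uniform and independent of $(\tp v_1,\tp v_2,\tp z,\gamma)$. Hence
\[
\Pr[\gamma=c_1\wedge\rho(\tp z)=j]=\frac{G_j}N,\qquad\Pr[\eta\wedge\rho(\tp z')=j]=\frac1{N^2}\Bigl(H_j+\sum_{j'<j}G_{j'}\Bigr).
\]
So the last conjunct is equivalent to the recurrence
\begin{equation}\label{eq:rec}
G_j=\frac1N\Bigl(H_j+\sum_{j'<j}G_{j'}\Bigr)\qquad(0\le j<N).
\end{equation}
The partial sums $S_j=G_0+\dots+G_j$ then satisfy $S_j=qS_{j-1}+H_j/N$, with $S_{-1}=0$. Therefore
\[
\Pr[\gamma=c_1]=\frac{S_{N-1}}N=\frac1{N^2}\sum_{j<N}q^{N-1-j}H_j=\code(R^\A),
\]
and (c) gives the claim.

For the converse, the solution of \eqref{eq:rec} lies in $I$, by induction on $j$. In particular $\code(R^\A)=S_{N-1}/N\in I$. Choose $\tp v_1,\tp v_2$ independently with the distributions in (a). When $\rho(\tp z)=j$, let $\gamma$ be $c_1$ with probability $G_j$ and $c_0$ otherwise. Let $\ell_i$ be the smaller of $z_i,z_i'$. If $\Pr[e=c_1]=\code(R^\A)$, the calculations above show that all conjuncts hold.\qed
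\end{proof}

\subsection{Lower bound}

We separate the linear part of the semantics from the independence atoms. A related use of linear programs appears in \cite{HV22}. This subsection does not use Theorem~\ref{thm:BB}.

Fix a formula $\phi$ without marginal identity atoms, and a structure $\A$. Consider vectors with one block of coordinates for each occurrence $\alpha$ of an independence atom in $\phi$. The block is indexed by the assignments to the variables of $\alpha$. Let $D$ be the total number of coordinates. A nonnegative vector is \emph{admissible} if each block, read as a weighted team, satisfies its atom.

For a subformula occurrence $\psi$ and an assignment $s$, define a finite set $V(\psi,s)\subseteq\Q^D$. For a literal it is $\{0\}$ if the literal holds under $s$, and $\emptyset$ otherwise. For an atom $\alpha$ it contains just the unit vector of the restriction of $s$ in the block of $\alpha$. With $+$ and $\sum$ denoting Minkowski sums, the other cases are
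\begin{align*}
V(\psi_1\wedge\psi_2,s)&=V(\psi_1,s)+V(\psi_2,s),&V(\forall y\,\psi,s)&=\tfrac1n\textstyle\sum_{a\in A}V(\psi,s(a/y)),\\
V(\psi_1\vee\psi_2,s)&=V(\psi_1,s)\cup V(\psi_2,s),&V(\exists y\,\psi,s)&=\textstyle\bigcup_{a\in A}V(\psi,s(a/y)).
\end{align*}
Write $\conv$ for the convex hull with rational coefficients, and put
\[
P(\psi,\X):=\sum_{s:\,\X(s)>0}\X(s)\conv V(\psi,s).
\]

\begin{lemma}\label{lem:polytope}
A weighted team $\X$ satisfies $\psi$ iff $P(\psi,\X)$ contains an admissible vector.
\end{lemma}
\begin{proof}
We use induction on $\psi$. For literals and atoms the claim is the definition of satisfaction. Convex hulls commute with Minkowski sums, and $\lambda C+\lambda'C=(\lambda+\lambda')C$ for convex $C$ and positive $\lambda,\lambda'$. Also, a point lies in the convex hull of a union iff it is a convex combination of points from the convex hulls of the nonempty parts. These facts give
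\begin{align*}
P(\psi_1\wedge\psi_2,\X)&=P(\psi_1,\X)+P(\psi_2,\X),\\
P(\psi_1\vee\psi_2,\X)&=\textstyle\bigcup_{\Y_1+\Y_2=\X}\bigl(P(\psi_1,\Y_1)+P(\psi_2,\Y_2)\bigr),\\
P(\forall y\,\psi,\X)&=P(\psi,\X[A/y]),\\
P(\exists y\,\psi,\X)&=\textstyle\bigcup_FP(\psi,\X[F/y]).
\end{align*}
Vectors for $\psi_1$ and for $\psi_2$ are supported on disjoint blocks, and a zero block satisfies its atom. So the sum of two such vectors is admissible iff both are. The four identities now match the four semantic clauses.\qed
\end{proof}

\begin{lemma}\label{lem:lower}
Let $m\ge1$, and suppose that $\ar(\tau)>4m$ or $k>m$. Then some decidable property of type $(\tau,k)$ is not defined by any formula of $\FOprob$ whose atoms have width at most $m$.
\end{lemma}
\begin{proof}
A marginal identity atom of width at most $m$ is defined by a system of arity $m$, with two constraints (P) on the same unknown. By Lemma~\ref{lem:atom} it can be replaced by a formula of $\FOw m$. So it suffices to consider formulae $\phi$ without such atoms. If $\phi$ has $t$ independence atoms, each with at most $2m$ variables, then $D\le tn^{2m}$.

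\emph{Case $\ar(\tau)>4m$.} First let $k=0$. Let $\phi$ be a sentence with $u$ universal quantifiers, and consider structures with domain $[n]$. Write $V_\A$ for the set $V(\phi,\emptyset)$ computed in $\A$. It is contained in the grid $\Gamma$ of vectors whose entries are multiples of $n^{-u}$ in $[0,1]$. For $S\subseteq\Gamma$ with $|S|\le D+1$, put $E_S:=\{\A\mid S\subseteq V_\A\}$.

By Lemma~\ref{lem:polytope} and Carath\'eodory's theorem, which holds over $\Q$, we have $\A\models\phi$ iff $\A\in E_S$ for some $S$ such that $\conv S$ contains an admissible vector. The last condition does not depend on $\A$. So the set of models of $\phi$ with domain $[n]$ is a union of sets $E_S$. The number of sets $S$ is at most
\[
L:=\bigl((n^u+1)^D+1\bigr)^{D+1}=2^{O(n^{4m}\log n)},
\]
and there are at most $2^L$ such unions. There are at least $2^{n^{4m+1}}/n!$ isomorphism types of $\tau$-structures on $[n]$, which exceeds $L$ for large $n$. For such $n$, some isomorphism-closed set of structures on $[n]$ is not a union of sets $E_S$.

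The sets $E_S$ are computable from $\phi$ and $n$. Enumerate the sentences under consideration as $\phi_1,\phi_2,\dots$. By exhaustive search we can compute sizes $n_1<n_2<\cdots$ and isomorphism-closed sets $\mathcal C_i$ of structures on $[n_i]$ such that $\mathcal C_i$ is not a union of the sets $E_S$ for $\phi_i$. The isomorphism closure $\mathcal C$ of $\bigcup_i\mathcal C_i$ is decidable, and no $\phi_i$ defines it. For $k>0$, take the property $\{(\A,\X)\mid\A\in\mathcal C\}$. If $\phi(\tp x)$ defined it, then $\exists\tp x\,\phi$ would define $\mathcal C$.

\emph{Case $k>m$.} Suppose that $\phi(\tp x)$ defines the property that all weights are dyadic rationals. Fix a structure so large that $2tn^m<n^k-1$. Let $\delta_s$ be the point mass at an assignment $s$, and let $\Pi$ be the real convex hull of the points $(\delta_s,v)$ with $v\in V(\phi,s)$. The rational points of $\Pi$ are the rational convex combinations of these points. By Lemma~\ref{lem:polytope}, a rational distribution $p$ is therefore dyadic iff $(p,v)\in\Pi$ for some admissible rational $v$.

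For such a $v$, the fibre $\Pi_v=\{p\mid(p,v)\in\Pi\}$ is a rational polytope whose rational points are all dyadic. A segment with distinct rational endpoints contains a rational point that is not dyadic. Hence $\Pi_v$ is a single point.

Let $W$ be the semialgebraic set of real admissible vectors. A block that satisfies $\tp y\ind_{\tp x'}\tp z$ is determined by its marginals on $\tp x'\tp y$ and $\tp x'\tp z$. So $\dim W\le2tn^m$. The set
\[
B:=\{p\mid\Pi_v=\{p\}\text{ for some }v\in W\}
\]
is the image of a semialgebraic subset of $W$ under a semialgebraic map. Thus $B$ and its closure have dimension at most $2tn^m$ \cite[Section~2.8]{BCR}. But $B$ contains all dyadic distributions on $A^k$, and these are dense in a simplex of dimension $n^k-1$. This is a contradiction.\qed
\end{proof}

\subsection{The exact threshold}

\begin{theorem}\label{thm:width}
Over $\Q$, the following are equivalent for every $\tau$, $k\ge0$ and $m\ge1$.
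\begin{enumerate}
\item[(i)] $k\le m$ and $\ar(\tau)\le4m$.
\item[(ii)] Every r.e.\ property of type $(\tau,k)$, equivalently every $\ESOf$ property of this type, is definable in $\FOw m$.
\item[(iii)] Every decidable property of type $(\tau,k)$ is definable by a formula of $\FOprob$ whose atoms have width at most $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
The two forms of (ii) agree by Theorem~\ref{thm:re}. Clearly (ii) implies (iii), and (iii) implies (i) by Lemma~\ref{lem:lower}.

Assume (i), and let $\mathcal C$ be r.e. Regard each relation of $\tau$ as $4m$-ary by adding dummy arguments. Consider
\[
\exists c_0c_1\,y\,(e_R)_{R\in\tau}\ \Bigl(c_0\ind c_0\wedge c_1\ind c_1\wedge c_0\ne c_1\wedge\bigwedge_{R\in\tau}\mathrm{Read}_R(c_0,c_1,y,e_R)\wedge M_{\mathcal C}\Bigr).
\]
Here $M_{\mathcal C}$ says that the numbers $\Pr[y=a]$ are pairwise distinct, and that there is a $\tau$-structure $\mathfrak B$ on $A$ such that
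\begin{itemize}
\item $\code(R^{\mathfrak B})=\Pr[e_R=c_1]$ for all $R\in\tau$, with respect to the order given by $y$;
\item $\mathfrak B$ together with the distribution of $\tp x$ belongs to $\mathcal C$.
\end{itemize}
This condition is r.e.\ and invariant under renaming. Since $k\le m$, it is a profile condition of arity $m$. So the formula belongs to $\FOw m$.

If the formula holds, Lemma~\ref{lem:read} and the injectivity of $\code$ force $\mathfrak B=\A$, and thus $(\A,\X)\in\mathcal C$. Conversely, if $(\A,\X)\in\mathcal C$, choose distinct constants for $c_0,c_1$, give $y$ any distribution with pairwise distinct weights, and let $e_R$ equal $c_1$ with probability $\code(R^\A)$. Then all conjuncts hold.\qed
\end{proof}

\begin{corollary}
Over $\Q$ the following hold.
\begin{enumerate}
\item[(i)] On sentences the hierarchy $\FOw1,\FOw2,\dots$ is strict, but over each fixed $\tau$ it collapses to level $\max(1,\lceil\ar(\tau)/4\rceil)$.
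\item[(ii)] Every r.e.\ set of integers $\ge2$ is the set of sizes of the models of an $\FOw1$ sentence over the empty vocabulary. In particular, model checking is r.e.-complete for some fixed sentence.
\item[(iii)] Sentences of $\FOprob$ define strictly more classes of structures over $\Q$ than over $\R$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (i) and (ii) are instances of Theorem~\ref{thm:width} with $k=0$. Over $\R$, every definable class is decidable, by Theorem~\ref{thm:single} and Tarski's decision procedure. Together with Theorem~\ref{thm:re} this gives (iii).\qed
\end{proof}

\section{Conclusion}

Over rational teams, one unconditional independence atom has the expressive power of $\ESOf$. By the Diophantine definition of $\Z$ in $\Q$, this is the power to define all recursively enumerable properties. If any number of atoms is allowed, the least sufficient width is $\max(1,k,\lceil\ar(\tau)/4\rceil)$.

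Two questions remain. We have optimised the number of atoms and their width separately, and we do not know the least width that suffices for a single atom. Also, our separation for sentences uses a diagonal class that need not be definable over $\R$. It would be interesting to know whether the width hierarchy of sentences is strict for real weights.

\end{document}
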